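# Optimal Stochastic Acceleration under $(L_0,L_1)$-Smoothness without Knowing Smoothness or Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method for stochastic convex optimization under $(L_0,L_1)$-smoothness whose only problem-dependent input is a bound $R$ on the initial distance to a minimizer. Under sub-Gaussian noise of level $\sigma$, it finds an $\varepsilon$-optimal point with probability $1-\delta$ using
$$O\Big(1+\sqrt{L_0R^2/\varepsilon}+L_1R+(\sigma R/\varepsilon)^2\log(e/\delta)\Big)$$
stochastic gradients. This matches, with no logarithmic loss, the optimal complexity recently established for methods that know $L_0$, $L_1$ and $\sigma$, and it answers the open question of whether that knowledge is needed. The method uses no function values, and its guarantee does not depend on the initial optimality gap. Without modification, it also adapts to heavy-tailed noise and to Hölder-continuous gradients.

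## 1 Introduction

A twice differentiable function is $(L_0,L_1)$-smooth if $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ everywhere. Zhang et al. [25] introduced this condition to describe the curvature observed in neural network training and to explain the success of gradient clipping. We study the minimization of a convex function of this kind from noisy gradients, starting within distance $R$ of a minimizer. The gradient and the optimality gap at the starting point can both be exponentially large in $L_1R$.

A recent paper [7] shows that under $\sigma$-sub-Gaussian noise, the oracle complexity of reaching accuracy $\varepsilon$ with probability $1-\delta$ has order
$$
1+\sqrt{\frac{L_0R^2}{\varepsilon}}+L_1R+\frac{\sigma^2R^2}{\varepsilon^2}\log\frac e\delta. \tag{1}
$$
Its upper bound assumes known problem parameters. Its first open question [7, Section 6] asks whether a fully adaptive method can attain (1) when $L_0$, $L_1$ and $\sigma$ are unknown.

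The usual tools do not settle this question. For $L_1=0$, AdaGrad-type step sizes adapt to both smoothness and noise [13]. For $L_1>0$, one long step can produce an exponentially large gradient, which then stays in the step size denominator forever. Clipping prevents long steps, but its threshold depends on the unknown constants. Normalization needs no threshold, but it is biased when the noise exceeds the gradient.

**Our contribution.** We answer the question affirmatively with a method we call DampXGrad. It takes a starting point, the radius $R$ and a query budget $T$. Once $T$ exceeds a constant multiple of $1+L_1R$, its error is
$$O\Big(L_0R^2/T^2+\sigma R\sqrt{\log(e/\delta)/T}\Big)$$
with probability $1-\delta$, for every $\delta$ (Theorem 2). Doubling removes the need to fix $T$. Table 1 places this result among earlier guarantees.

The method rests on three observations.

1. The budget can stand in for $L_1$. Since (1) allows $T\gtrsim L_1R$, moves of length about $R/T$ are always safe.
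2. Normalized steps bring the error within a polynomial factor of the target in $O(T)$ queries. Until that happens, the gradient dominates the noise.
3. An accelerated method can remove the remaining polynomial factor if it responds to a large gradient by reducing the *averaging weight* of the iteration. The weight is fixed before a second, fresh gradient is drawn, so the reduction causes no bias.

Our analysis holds for every realization of the gradient errors (Theorem 1). It therefore also gives expected error $O(L_0R^2/T^2+\sigma R/T^{1-1/p})$ when the noise has only a $p$-th moment, for an unknown $p\in(1,2]$.

| Method | Allows $L_1>0$? | Problem parameters required | Complexity | High probability? |
|---|---|---|---|---|
| DampXGrad (this work) | yes | $R$ | (1) | yes |
| Two-stage method [7] | yes | $R,L_0,L_1,\sigma$ | (1) | yes |
| UniXGrad [13] | no | $R$ | (1) with $L_1=0$, constant $\delta$ | no |
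| Lan [16] | no | $R,L_0,\sigma$ | (1) with $L_1=0$, up to the dependence on $\delta$ | yes |

*Table 1: Accelerated methods for stochastic convex optimization.*

### 1.1 Related work

**Generalized smoothness with exact gradients.** Accelerated methods appear in [11, 18, 24]. Rudomanov et al. [23] obtain complexity $O(\sqrt{L_0R^2/\varepsilon}+(1+L_1R)\log(2+L_1R))$ by first leaving the large-gradient regime with an inexact line search and then accelerating. The plan of handling large gradients first and accelerating afterwards is also used in [7], and we keep it. Our warm start begins with normalized gradient descent, analyzed as in [20, Section 3.2] and, under $(L_0,L_1)$-smoothness, in [24]. It continues with a normalized form of linear coupling [1].

**Generalized smoothness with noise.** Gaash et al. [10] prove non-accelerated high-probability bounds for clipped SGD. Dvinskikh et al. [8] obtain acceleration under sub-Gaussian noise, and [7] gives the sharp bound (1). El Bakkali El Kadi and Gorbunov [9] obtain accelerated high-probability bounds under heavy tails, up to logarithmic factors and an initial transient. Our heavy-tail bound holds in expectation, has no logarithmic factors, and needs no knowledge of the noise. Liu [19] showed that AdaGrad-type methods on bounded domains tolerate heavy tails in expectation without clipping.

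**Adaptive acceleration under classical smoothness.** The methods of [6, 12, 13, 17, 22] adapt to smoothness or noise when $L_1=0$. Our last stage builds on UniXGrad [13] and the anytime online-to-batch conversion [6]. From Kreisler et al. [15] we take three devices: trajectory-dependent averaging weights, separate step sizes for the two half-steps, and the inclusion of the first gradient's norm in the step size denominator. To reduce a weight after its query point has been chosen, we use the momentum damping of Carmon et al. [4], developed for Monteiro–Svaiter acceleration with an exact oracle.

## 2 Preliminaries and algorithmic framework

**Notation.** Norms are Euclidean and logarithms are natural. The symbol $O(\cdot)$ hides only absolute constants. We write $\Pi$ for projection onto the ball of radius $R$ around the starting point $x_0$, and $\Delta(x)=f(x)-f(x_\star)$ for the optimality gap.

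**Assumption 1 (in force throughout).** The function $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x_\star$ with $\|x_0-x_\star\|\le R$. There are $L_0,L_1,\zeta\ge0$ such that
$$
\|v'-v\|\le\zeta+(L_0+L_1\|v\|)\,\|x'-x\|
$$
whenever $v\in\partial f(x)$, $v'\in\partial f(x')$ and $L_1\|x'-x\|\le1$.

The case $\zeta=0$ is the standard first-order form of $(L_0,L_1)$-smoothness. Under the Hessian condition of Section 1, Grönwall's inequality gives
$$\|\nabla f(x')-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,\frac{e^{L_1\|x'-x\|}-1}{L_1},$$
so Assumption 1 holds with constants $(2L_0,2L_1,0)$. Allowing $\zeta>0$ covers non-smooth and Hölder-smooth objectives.

**The oracle.** Let $\nabla f$ be a fixed measurable selection of subgradients. The $i$-th oracle call, made at a point $x$, returns $\nabla f(x)+\xi_i$. We write $g\sim\mathcal G(x)$ for such a call. The errors $\xi_i$ are arbitrary until Section 4. If a run makes fewer than $T$ calls, we set the remaining errors to zero.

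**Presenting DampXGrad.** Given a budget $T\ge200$, define
$$
n=\lfloor T/200\rfloor,\qquad r=\frac Rn,\qquad\theta=\frac R{\sqrt n},\qquad\lambda=\frac1{4\sqrt n}.
$$
DampXGrad runs Algorithm 1 and passes its output to Algorithm 2. For $T<200$ it returns $x_0$. We interpret $g/\|g\|$ as zero when $g=0$.

> **Algorithm 1: Normalized warm start**
>
> *Stage I.* Set $z_1=x_0$. For $t=1,\dots,n$, draw $g_t\sim\mathcal G(z_t)$ and set $z_{t+1}=\Pi(z_t-\theta g_t/\|g_t\|)$. Let $x^{\rm I}$ be the query point with the smallest $\|g_t\|$.
>
> *Stage II.* Set $y_1=x^{\rm I}$ and reset $z_1=x_0$. For $t=1,\dots,160n$:
> 1. Set $x_t=(y_t+\lambda z_t)/(1+\lambda)$, draw $g_t\sim\mathcal G(x_t)$, and set $e_t=g_t/\|g_t\|$.
> 2. Set $s_t=\langle e_t,x_t-z_t\rangle$ and $S_t=\max\{\theta,s_t\}$.
> 3. If $s_t\ge-\theta$, *accept* and set $y_{t+1}=x_t-re_t$. Otherwise set $y_{t+1}=y_t$.
> 4. Set $z_{t+1}=\Pi\big(z_t-(\theta^2/S_t)e_t\big)$.
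>
> Return the Stage II query point $x^\circ$ with the smallest $\|g_t\|$.

> **Algorithm 2: Damped extragradient**
>
> Let $\hat g$ be the average of $n$ fresh calls to $\mathcal G(x^\circ)$. If $\hat g=0$, return $x^\circ$.
>
> Set $\bar x_0=x^\circ$, $z_0=x_0$, $A_0=n^{-2}$ and $b_0=n^{-2}\|\hat g\|$. For $t=1,\dots,17n$:
> 1. Set $\rho_t=1/(nA_{t-1}^{1/8})$ and $p_t=(\bar x_{t-1}+\rho_tz_{t-1})/(1+\rho_t)$. Draw $m_t\sim\mathcal G(p_t)$.
> 2. Set $a_t=\min\{\rho_tA_{t-1},\ n^{-1/4}b_{t-1}/\|m_t\|\}$, where division by zero gives $+\infty$.
> 3. Set $u_t=z_{t-1}-(Ra_t/b_{t-1})m_t$ and $p_t'=(\bar x_{t-1}+\rho_tu_t)/(1+\rho_t)$. Draw $g_t\sim\mathcal G(p_t')$.
> 4. Set $b_t^2=b_{t-1}^2+a_t^2\big(\|g_t-m_t\|^2+\|m_t\|^2/144\big)$ and $z_t=\Pi\big(z_{t-1}-(Ra_t/b_t)g_t\big)$.
> 5. Set $A_t=A_{t-1}+a_t$ and $\bar x_t=(A_{t-1}\bar x_{t-1}+a_tu_t)/A_t$. If $A_t\ge1$, return $\bar x_t$.
>
> If the loop ends without returning, return $x^\circ$.

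Together the algorithms make at most $n+160n+n+34n\le T$ calls. We call an iteration of Algorithm 2 *full* if $a_t=\rho_tA_{t-1}$, and *damped* otherwise.

## 3 Analysis for arbitrary gradient errors

In this section we fix one realization of the errors and assume
$$
n\ge\max\{10^9,\ 12L_1R\}. \tag{2}
$$
We have not optimized numerical constants. Condition (2) gives $L_1r\le1/12$, so for any choice of subgradients,
$$
\|\nabla f(x')-\nabla f(x)\|\le\zeta+L_0\|x'-x\|+\tfrac1{12}\|\nabla f(x)\|\qquad\text{if }\|x'-x\|\le r. \tag{3}
$$
The analysis measures gradients against the scale
$$
\Gamma=\zeta+L_0r+\nu,\qquad\text{where }\nu=\max_{i\le T}\|\xi_i\|.
$$
The method neither knows nor estimates $\Gamma$. An optimality gap of order $R\Gamma/n$ is within our final error bound.

### 3.1 Leaving the large-gradient regime

At the starting point, the ratio $\Delta(x_0)/(R\Gamma)$ can be exponential in $n$. Stage I reduces the exponent to order $\sqrt n$ (proof in Appendix A.1).

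**Proposition 1.** *Under (2), $\Delta(x^{\rm I})\le R\Gamma e^{2\sqrt n}$.*

Stage II then makes the ratio polynomial (proof in Appendix A.2).

**Proposition 2.** *Under (2),*
$$
\|x^\circ-x_\star\|\le3R,\qquad\|\nabla f(x^\circ)\|\le(n+1)\Gamma,\qquad\Delta(x^\circ)\le4nR\Gamma.
$$

The proof uses a dichotomy. While the observed gradients exceed $n\Gamma$, each iteration does one of two things:

- it decreases $\|z_t-x_\star\|^2$ by $\theta^2/2$; or
- it divides $\Delta(y_t)$ by $1+\lambda/2$, while increasing $\|z_t-x_\star\|^2$ by at most $O(\theta^2)$.

By Proposition 1, the second alternative occurs $O(n)$ times. Since $R^2=n\theta^2$, so does the first. Telling the alternatives apart would require knowing $x_\star$. The step length $\theta^2/S_t$ is suitable for both, so no line search is needed.

### 3.2 Suboptimality bound for the damped extragradient stage

Let $J$ be the number of iterations that Algorithm 2 executes. Define
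$$
\chi_t=\frac{\zeta+2\|m_t-\nabla f(p_t)\|+\|g_t-\nabla f(p_t')\|}{n},\qquad E=\Big(\sum_{t\le J}\chi_t^2\Big)^{1/2},
$$
and
$$
Z=\sum_{t\le J}a_t\langle\nabla f(p_t')-g_t,\,u_t-x_\star\rangle,\qquad Z'=\langle\nabla f(x^\circ)-\hat g,\,x^\circ-x_\star\rangle.
$$
The next inequality controls both the gap and the step size denominator (proof in Appendix A.3).

**Proposition 3.** *Under (2), if $\hat g\ne0$ then*
$$
A_J\Delta(\bar x_J)+4Rb_J\le\frac{\Delta(x^\circ)}{n^2}+8R\Big(b_0+\frac{15L_0R}{n^2}+3E\Big)+Z. \tag{4}
$$

The constant $L_1$ does not appear in (4). Damping keeps $\|p_t'-p_t\|\le r$, so the gradient-dependent curvature contributes only about $\|m_t\|/12$ to $\|g_t-m_t\|$. Because the step to $u_t$ is not projected, it produces a negative regret term proportional to $\|m_t\|^2$. This term cancels the curvature contribution. In particular, we never need to confine the iterates to a sublevel set.

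The small initial weight $A_0=n^{-2}$ removes the polynomial factor left by Proposition 2.

### 3.3 Rate of convergence

One difficulty remains: repeated damping may prevent $A_t$ from reaching one. Each damped iteration multiplies $b_t^2$ by at least $1+1/(144\sqrt n)$, whereas (4) bounds $b_J$ from above. The loop can therefore run out of iterations only if $\|\hat g\|$ was extremely small. In that case $x^\circ$ is already accurate, and the algorithm returns it. This yields our deterministic guarantee (proof in Appendix A.4).

**Theorem 1.** *There is an absolute constant $C$ such that, for every $T\ge C(1+L_1R)$ and every sequence of errors, the output $x_{\rm out}$ of DampXGrad satisfies*
$$
\Delta(x_{\rm out})\le C\left(\frac{L_0R^2}{T^2}+\frac{\zeta R}{\sqrt T}+\frac RT\Big(\sum_{i\le T}\|\xi_i\|^2\Big)^{1/2}\right)+\max\{Z,Z'\}.
$$
*Each of $Z$ and $Z'$ has the form $\sum_{i\le T}\langle\xi_i,h_i\rangle$, where $h_i$ is determined before the $i$-th oracle answer and $\|h_i\|\le CR/T$.*

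## 4 Analysis under stochastic noise

Let $\mathbb E_i$ denote expectation conditional on everything that precedes the $i$-th oracle answer. We now assume $\mathbb E_i\xi_i=0$, so $Z$ and $Z'$ are sums of martingale differences. Below, $C$ is the constant of Theorem 1. Proofs are in Appendix B.

### 4.1 Sub-Gaussian noise

**Assumption 2.** For some $\sigma>0$ and all $i$, $\mathbb E_i\xi_i=0$ and $\mathbb E_i\exp(\|\xi_i\|^2/\sigma^2)\le e$.

**Theorem 2.** *Under Assumption 2, for every $T\ge C(1+L_1R)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\Delta(x_{\rm out})=O\left(\frac{L_0R^2}{T^2}+\frac{\zeta R}{\sqrt T}+\sigma R\sqrt{\frac{\log(e/\delta)}T}\right).
$$
*In particular, when $\zeta=0$, any budget exceeding an absolute constant times (1) gives $\Delta(x_{\rm out})\le\varepsilon$ with probability at least $1-\delta$.*

To dispense with the budget, run DampXGrad from $x_0$ with $T=1,2,4,\dots$ and report the output of the last completed run. After $t$ calls, that run had budget at least $t/4$. Thus a single procedure, given only $x_0$ and $R$, attains (1) for all values of $L_0,L_1,\sigma,\varepsilon$ and $\delta$.

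### 4.2 Corollaries: heavy tails and Hölder gradients

Bounds in expectation are delicate under $(L_0,L_1)$-smoothness, because a rare failure can carry an exponentially large gap. Theorem 1 has no failure event, so we can integrate it directly.

**Corollary 1.** *Suppose $\mathbb E_i\xi_i=0$ and $\mathbb E_i\|\xi_i\|^p\le\sigma^p$ for some $p\in(1,2]$ and all $i$. For every $T\ge C(1+L_1R)$,*
$$
\mathbb E\,\Delta(x_{\rm out})=O\left(\frac{L_0R^2}{T^2}+\frac{\zeta R}{\sqrt T}+\frac{\sigma R}{T^{1-1/p}}\right).
$$

Our bounds hold for every triple $(L_0,L_1,\zeta)$ that satisfies Assumption 1 and the condition on $T$. Trading $L_0$ against $\zeta$, as in universal gradient methods [21], gives the following.

**Corollary 2.** *Suppose the inequality in Assumption 1 is replaced by*
$$\|v'-v\|\le H\|x'-x\|^\alpha+L_1\|v\|\,\|x'-x\|$$
*for some $H\ge0$ and $\alpha\in(0,1]$. Then Theorem 2 and Corollary 1 hold with $HR^{1+\alpha}/T^{(1+3\alpha)/2}$ in place of their first two terms.*

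### 4.3 Discussion: what does the method still need?

1. **A distance bound.** We assume $R$ is known, as does [7]. When the noise level is unknown, uncertainty about the distance cannot in general be absorbed into polylogarithmic factors [2, 5, 14].
2. **A uniform noise level.** The stochastic bounds require one value of $\sigma$ to be valid at all query points. We make no claim about noise that grows with the gradient.
3. **Large absolute constants.** The result determines the order of the adaptive oracle complexity. The constants in our proofs are too large to give useful guarantees at practical budgets.

## A Proofs for Section 3

We assume (2) throughout and use the identities $R^2=n\theta^2$ and $r=\theta/\sqrt n=4\lambda\theta$. Lemmas 1–3 are stated and proved in Appendix C.

### A.1 Proof of Proposition 1

Write $e_t=g_t/\|g_t\|$. Since $\Pi$ is nonexpansive and fixes $x_\star$,
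$$
\|z_{t+1}-x_\star\|^2\le\|z_t-x_\star\|^2-2\theta\langle e_t,z_t-x_\star\rangle+\theta^2.
$$
Summing gives $2\theta\sum_{t\le n}\langle e_t,z_t-x_\star\rangle\le R^2+n\theta^2=2n\theta^2$. Hence some $t$ satisfies $\langle e_t,z_t-x_\star\rangle\le\theta$. We claim that for this $t$,
$$
\|g_t\|\le6n4^{\sqrt n}\,\Gamma. \tag{5}
$$

This is immediate if $\|g_t\|\le n\Gamma$. Otherwise $\nu<\|g_t\|/n$, so $v=\nabla f(z_t)$ satisfies $\|v\|\ge(1-1/n)\|g_t\|>0$ and
$$
\langle v,z_t-x_\star\rangle\le\theta\|g_t\|+2R\nu\le(\theta+2r)\|g_t\|\le2\theta\|v\|.
$$
The point $x'=x_\star+2\theta v/\|v\|$ therefore satisfies $\langle v,x'-z_t\rangle\ge0$. By convexity and Lemma 2,
$$
\Delta(z_t)\le\Delta(x')\le4\theta\,4^{\sqrt n}\,\Gamma.
$$
Lemma 1 gives $\Delta(z_t)\ge\frac34r\|g_t\|$. Thus $\|g_t\|\le\frac{16}3\sqrt n\,4^{\sqrt n}\Gamma$, which proves (5).

The gradient observed at $x^{\rm I}$ has the smallest norm, so it also satisfies (5). Consequently,
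$$
\Delta(x^{\rm I})\le2R\|\nabla f(x^{\rm I})\|\le2R\big(6n4^{\sqrt n}+1\big)\Gamma\le R\Gamma e^{2\sqrt n}.\qquad\blacksquare
$$

### A.2 Proof of Proposition 2

**Boundedness.** If $\|y_t-x_0\|\le2R$, then
$$
\|x_t-x_0\|\le\frac{2R+\lambda R}{1+\lambda}=2R-\frac R{4\sqrt n+1}\le2R-r,
$$
and so $\|y_{t+1}-x_0\|\le2R$. By induction, $\|x_t-x_\star\|\le3R$ and $\|x_t-z_t\|\le3R$ for all $t$.

We will show that some Stage II gradient satisfies $\|g_t\|\le n\Gamma$. This gives $\|\nabla f(x^\circ)\|\le(n+1)\Gamma$ and then $\Delta(x^\circ)\le3R(n+1)\Gamma\le4nR\Gamma$, as required.

Suppose instead that $\|g_t\|>n\Gamma$ for all $t\le160n$. Then every $w$ with $\|w\|\le3R$ satisfies
$$
|\langle\nabla f(x_t)-g_t,w\rangle|\le3r\|g_t\|\le\tfrac\theta4\|g_t\|. \tag{6}
$$

**Accepted iterations decrease the gap.** We have $y_t-x_t=\lambda(x_t-z_t)$. Convexity and (6) give
$$
\Delta(x_t)\le\Delta(y_t)-\lambda\langle\nabla f(x_t),x_t-z_t\rangle\le\Delta(y_t)-\lambda\|g_t\|(s_t-\theta/4).
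$$
In an accepted iteration, Lemma 1 gives $\Delta(y_{t+1})\le\Delta(x_t)-3\lambda\theta\|g_t\|$. Also $s_t\ge-\theta$ implies $s_t+11\theta/4\ge S_t$. Therefore
$$
\Delta(y_{t+1})\le\Delta(x_t)\qquad\text{and}\qquad\Delta(y_{t+1})\le\Delta(y_t)-\lambda S_t\|g_t\|. \tag{7}
$$
It follows that $\Delta(y_t)$ never increases. Moreover, at the start of any accepted iteration,
$$
\Delta(y_t)\ge\lambda\theta\|g_t\|=\tfrac r4\|g_t\|>\tfrac14R\Gamma. \tag{8}
$$

**The dichotomy.** Let $c_t=\langle e_t,z_t-x_\star\rangle$ and $D_t=\|z_t-x_\star\|^2$. Convexity and (6) give
$$
0\le\Delta(x_t)\le\|g_t\|(s_t+c_t+\theta/4). \tag{9}
$$
Since $\theta^2/S_t\le\theta$, the update of $z_t$ gives
$$
D_{t+1}\le D_t-2\theta^2c_t/S_t+\theta^2. \tag{10}
$$
If $c_t\ge3S_t/4$, then (10) yields $D_{t+1}\le D_t-\theta^2/2$.

Call the iteration *contracting* if $c_t<3S_t/4$. A contracting iteration is accepted: if $s_t<-\theta$, then $S_t=\theta$ and (9) would force $c_t>3\theta/4$. In a contracting iteration, (9) gives $\Delta(x_t)\le2S_t\|g_t\|$. Combining this with both parts of (7),
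$$
\Delta(y_{t+1})\le\Delta(y_t)-\tfrac\lambda2\Delta(x_t)\le\Delta(y_t)-\tfrac\lambda2\Delta(y_{t+1}).
$$
As $\log(1+\lambda/2)\ge1/(9\sqrt n)$, we obtain
$$
\Delta(y_{t+1})\le e^{-1/(9\sqrt n)}\Delta(y_t). \tag{11}
$$
Inequality (9) also gives $c_t\ge-5S_t/4$. Hence (10) yields $D_{t+1}\le D_t+7\theta^2/2$ in a contracting iteration.

**Counting.** Let $N$ be the number of contracting iterations. Suppose $N>19n$. By Proposition 1 and (11), the last of them starts with
$$
\Delta(y_t)\le R\Gamma e^{2\sqrt n-19\sqrt n/9}\le R\Gamma/4,
$$
contradicting (8). Thus $N\le19n$. Summing the changes in $D_t$ now gives
$$
0\le D_{160n+1}\le\Big(n-\frac{160n-N}2+\frac{7N}2\Big)\theta^2=(4N-79n)\theta^2<0,
$$
a contradiction. $\blacksquare$

### A.3 Proof of Proposition 3

Write
$$
\mu_t=a_t\|m_t\|,\quad q_t=a_t\|g_t-m_t\|,\quad\eta_t=\frac R{b_t},\quad\Lambda=\frac{L_0R}{n^2},\quad W=\sum_{t\le J}\frac{\mu_t^2}{b_{t-1}}.
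$$
Then $b_t^2=b_{t-1}^2+q_t^2+\mu_t^2/144$. Every executed iteration has $n^{-2}\le A_{t-1}<1$, so
$$
\rho_t\le n^{-3/4},\qquad a_t\le\frac1n,\qquad a_t\rho_t\le\frac1{n^2},\qquad\mu_t\le n^{-1/4}b_{t-1}. \tag{12}
$$
Since $\|u_t-z_{t-1}\|=R\mu_t/b_{t-1}$, it follows that
$$
\|u_t-x_\star\|\le3R\qquad\text{and}\qquad\|p_t'-p_t\|\le\rho_tR\mu_t/b_{t-1}\le r. \tag{13}
$$

**From suboptimality to regret.** Apply Lemma 3 to each iteration and sum:
$$
A_J\Delta(\bar x_J)\le\frac{\Delta(x^\circ)}{n^2}+\mathcal R+Z,\qquad\text{where }\mathcal R=\sum_{t\le J}a_t\langle g_t,u_t-x_\star\rangle. \tag{14}
$$

**Bounding the regret.** Let $D_t=\|z_t-x_\star\|^2\le4R^2$. The updates of $z_t$ and $u_t$ give
$$
a_t\langle g_t,u_t-x_\star\rangle\le\frac{D_{t-1}-D_t}{2\eta_t}+\frac{\eta_ta_t^2}2\|g_t\|^2-\eta_{t-1}a_t^2\langle g_t,m_t\rangle.
$$
Substitute $g_t=m_t+(g_t-m_t)$ and use $\eta_t\le\eta_{t-1}$. The last two terms are then at most
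$$
\frac{\eta_t}2q_t^2+(\eta_{t-1}-\eta_t)q_t\mu_t-\frac{\eta_{t-1}}2\mu_t^2.
$$
We bound the two positive terms separately:
$$
\frac{\eta_t}2q_t^2\le\frac{R(b_t^2-b_{t-1}^2)}{2b_t}\le R(b_t-b_{t-1}),
$$
$$
(\eta_{t-1}-\eta_t)q_t\mu_t=R(b_t-b_{t-1})\cdot\frac{q_t}{b_t}\cdot\frac{\mu_t}{b_{t-1}}\le R(b_t-b_{t-1}).
$$
Because $b_t$ is nondecreasing, summation by parts gives $\sum_{t\le J}(D_{t-1}-D_t)/(2\eta_t)\le2Rb_J$. Altogether,
$$
\mathcal R\le4Rb_J-\tfrac12RW. \tag{15}
$$

**Bounding the denominator.** By (13), inequality (3) applies to $p_t$ and $p_t'$. Together with (12) and $\|\nabla f(p_t)\|\le\|m_t\|+\|m_t-\nabla f(p_t)\|$, it gives
$$
q_t\le\chi_t+\frac\Lambda{b_{t-1}}\mu_t+\frac{\mu_t}{12}. \tag{16}
$$
Let $k$ be the first index in $\{0,\dots,J\}$ with $b_k\ge12\Lambda$, or $k=J$ if there is none. If $k\ge1$, then $\mu_k\le b_{k-1}<12\Lambda$, and (16) gives
$$
b_k\le b_{k-1}+q_k+\mu_k/12\le15\Lambda+\chi_k.
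$$
In all cases, $b_k\le b_0+15\Lambda+E$.

For $t>k$, (16) gives $q_t\le\chi_t+\mu_t/6$, and hence $b_t^2-b_{t-1}^2\le2\chi_t^2+\mu_t^2/16$. Since $\sum_{t\le J}\mu_t^2\le b_JW$,
$$
b_J^2\le b_k^2+2E^2+b_JW/16.
$$
For nonnegative numbers, $b^2\le\alpha^2+\beta b$ implies $b\le\alpha+\beta$. Therefore
$$
b_J\le B+W/16,\qquad\text{where }B=b_0+15\Lambda+3E.
$$
Substituting $W\ge16(b_J-B)$ into (15) gives $\mathcal R\le8RB-4Rb_J$. With (14), this proves (4). $\blacksquare$

### A.4 Proof of Theorem 1

For $C$ large enough, $T\ge C(1+L_1R)$ implies both (2) and $n\ge T/400$. Proposition 2 gives $\|\hat g\|\le(n+2)\Gamma$, so $b_0\le2\Gamma/n$. Also $L_0R/n^2\le\Gamma/n$. When $\hat g\ne0$, Propositions 2 and 3 therefore give
$$
A_J\Delta(\bar x_J)+4Rb_J\le140R\Gamma/n+24RE+Z. \tag{17}
$$

**If the algorithm returns $\bar x_J$.** Here $A_J\ge1$, so the right side of (17) bounds $\Delta(x_{\rm out})$.

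**If the algorithm returns $x^\circ$.** We show that $\|\hat g\|\le\Gamma/n$. This is clear when $\hat g=0$. Otherwise $J=17n$ and $A_J<1$.

For $\rho\in[0,1]$ we have $(1+\rho)^{1/8}\ge1+\rho/16$. Each full iteration thus increases $A_t^{1/8}$ by at least $1/(16n)$. So fewer than $16n$ iterations are full, and more than $n$ are damped. A damped iteration has $\mu_t=n^{-1/4}b_{t-1}$, and therefore
$$
b_J\ge b_0\Big(1+\frac1{144\sqrt n}\Big)^{n/2}\ge b_0e^{\sqrt n/300}.
$$

For an upper bound on $b_J$, note that $\chi_t\le3\Gamma/n$, so $E\le3\sqrt{17}\,\Gamma/\sqrt n$. Also $|Z|\le3R\nu\le3R\Gamma$, by (13) and $\sum_ta_t<1$. Under (2), the right side of (17) is then at most $4R\Gamma$, so $b_J\le\Gamma$. Combining the two bounds on $b_J$ gives
$$
\|\hat g\|=n^2b_0\le n^2e^{-\sqrt n/300}\,\Gamma\le\Gamma/n.
$$
By convexity,
$$
\Delta(x^\circ)\le\langle\hat g,x^\circ-x_\star\rangle+Z'\le3R\Gamma/n+Z'.
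$$

**Combining the cases.** Let $V^2=\sum_{i\le T}\|\xi_i\|^2$. Then
$$
\frac\Gamma n\le\frac{L_0R}{n^2}+\frac{\zeta+V}n\qquad\text{and}\qquad E\le\frac{\sqrt{17n}\,\zeta+\sqrt5\,V}n.
$$
Substituting these estimates and $n\ge T/400$ proves the stated inequality in both cases.

In $Z$, the error of $g_t$ has coefficient $-a_t(u_t-x_\star)$. In $Z'$, each of the $n$ errors averaged in $\hat g$ has coefficient $-(x^\circ-x_\star)/n$. All other coefficients are zero. Each coefficient is determined before the corresponding oracle answer. Its norm is at most $3R/n$ by (12), (13) and Proposition 2. $\blacksquare$

## B Proofs for Section 4

### B.1 Proof of Theorem 2

Iterating Assumption 2 gives $\mathbb E\exp(\sum_i\|\xi_i\|^2/\sigma^2)\le e^T$. By Markov's inequality, with probability at least $1-\delta/3$,
$$
\sum_{i\le T}\|\xi_i\|^2\le\sigma^2\big(T+\log(3/\delta)\big).
$$

Let $X_i=\langle\xi_i,h_i\rangle$ be the summands of $Z$ or of $Z'$, and put $s=CR\sigma/T$. Then $\mathbb E_iX_i=0$ and $\mathbb E_ie^{X_i^2/s^2}\le e$. We check that $\mathbb E_ie^{\beta X_i}\le e^{\beta^2s^2}$ for every $\beta>0$.

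- If $\beta s\le1$, use $e^x\le x+e^{x^2}$ and Jensen's inequality.
- If $\beta s>1$, use $\beta X_i\le\beta^2s^2/2+X_i^2/(2s^2)$ and Jensen's inequality.

Chernoff's bound now shows that each of $Z$ and $Z'$ exceeds $2s\sqrt{T\log(3/\delta)}$ with probability at most $\delta/3$. A union bound and Theorem 1 give the error bound. For $\zeta=0$, requiring each remaining term to be at most $\varepsilon/2$, together with $T\ge C(1+L_1R)$, gives (1). $\blacksquare$

### B.2 Proof of Corollary 1

Since $p\le2$,
$$
\mathbb E\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\le\mathbb E\Big(\sum_i\|\xi_i\|^p\Big)^{1/p}\le\sigma T^{1/p}.
$$
The von Bahr–Esseen inequality [3] states that $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for real martingale differences and $1\le p\le2$. Hence $\mathbb E|Z|$ and $\mathbb E|Z'|$ are each at most $2(CR/T)\sigma T^{1/p}$. Taking expectations in Theorem 1 completes the proof. $\blacksquare$

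### B.3 Proof of Corollary 2

Let $h=RT^{-3/2}$. For all $s\ge0$ we have $s^\alpha\le h^\alpha+h^{\alpha-1}s$. Thus Assumption 1 holds with $\zeta=Hh^\alpha$ and $L_0=Hh^{\alpha-1}$. With these values, both $L_0R^2/T^2$ and $\zeta R/\sqrt T$ equal $HR^{1+\alpha}/T^{(1+3\alpha)/2}$. $\blacksquare$

## C Auxiliary lemmas

### C.1 Descent along a large observed gradient

**Lemma 1.** *Assume (2). If $\|g-\nabla f(x)\|\le\nu$ and $\|g\|>n\Gamma$, then*
$$f(x-rg/\|g\|)\le f(x)-\tfrac34r\|g\|.$$

*Proof.* Let $x'=x-rg/\|g\|$. By (3),
$$
\|\nabla f(x')-g\|\le\nu+\zeta+L_0r+\frac{\|g\|+\nu}{12}\le2\Gamma+\frac{\|g\|}{12}\le\frac{\|g\|}4.
$$
Convexity gives $f(x)-f(x')\ge r\langle\nabla f(x'),g/\|g\|\rangle\ge\frac34r\|g\|$. $\blacksquare$

### C.2 Growth around a minimizer

**Lemma 2.** *Assume (2). If $\|x-x_\star\|=s>0$, then $\Delta(x)\le s\,2^{\lceil s/r\rceil}\,\Gamma$.*

*Proof.* Divide the segment from $x_\star$ to $x$ into $j=\lceil s/r\rceil$ equal pieces. Let $N_0,\dots,N_j$ be the subgradient norms at their endpoints, using $0\in\partial f(x_\star)$ at the first. By (3), $N_{i+1}\le\Gamma+2N_i$, so $N_j\le(2^j-1)\Gamma$. Convexity gives $\Delta(x)\le sN_j$. $\blacksquare$

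### C.3 Online-to-batch conversion with a damped weight

This lemma combines the conversion of [6, 13] with the damping argument of [4].

**Lemma 3.** *Let $A,\rho>0$ and $0\le a\le\rho A$. For any points $\bar x$ and $u$, define*
$$p'=\frac{\bar x+\rho u}{1+\rho}\qquad\text{and}\qquad\bar x^+=\frac{A\bar x+au}{A+a}.$$
*Then $(A+a)\Delta(\bar x^+)\le A\Delta(\bar x)+a\langle\nabla f(p'),u-x_\star\rangle$.*

*Proof.* Convexity gives
$$\Delta(p')-\Delta(\bar x)\le\langle\nabla f(p'),p'-\bar x\rangle\qquad\text{and}\qquad\rho\Delta(p')\le\rho\langle\nabla f(p'),p'-x_\star\rangle.$$
Adding these and using $(1+\rho)p'=\bar x+\rho u$ yields
$$
(1+\rho)\Delta(p')\le\Delta(\bar x)+\rho\langle\nabla f(p'),u-x_\star\rangle. \tag{18}
$$
Next, write
$$
(A+a)\bar x^+=\Big(A-\frac a\rho\Big)\bar x+\frac a\rho(1+\rho)\,p'.
$$
The two coefficients on the right are nonnegative and sum to $A+a$. Jensen's inequality followed by (18) gives
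$$
(A+a)\Delta(\bar x^+)\le\Big(A-\frac a\rho\Big)\Delta(\bar x)+\frac a\rho(1+\rho)\Delta(p')\le A\Delta(\bar x)+a\langle\nabla f(p'),u-x_\star\rangle.\qquad\blacksquare
$$
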